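# The Optimal Dimension of Near-Isometric Manifold Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data collected by an array of sensors often lie on a low-dimensional manifold, and random projections compress such data while preserving distances. We ask how many measurements the best encoder needs, whether it is linear or not. For $K$-dimensional manifolds of normalized volume $n$ and distortion $\epsilon$, we show that the worst-case answer is of order
$$\epsilon^{-2}\big(K+\log_+(\epsilon^2n)\big)\min\{1,\epsilon^2n\}^{8/(K+8)}.$$
The constants are universal, except that the upper bound loses a power of $\log(1/\epsilon)$ for very small $\epsilon$. At moderate accuracy, random projections are therefore optimal among all maps. At high accuracy the optimal dimension grows only like $\epsilon^{-2K/(K+8)}$, and nonlinear encoders are polynomially better than linear ones. No such gap occurs in the Johnson–Lindenstrauss problem for finite sets.

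## 1 Introduction

A signal that depends smoothly on $K$ parameters traces out a $K$-dimensional manifold $\mathcal M\subset\mathbb R^N$. Davenport, Hegde, Duarte and Baraniuk [1] observed that the same is true of the concatenated signals of many sensors watching one event. They proposed to compress this *joint manifold* by adding random projections computed at the individual sensors. The purpose is to obtain a map $F:\mathcal M\to\mathbb R^m$ with
$$\big|\,\|F(x)-F(y)\|^2-\|x-y\|^2\big|\le\epsilon\|x-y\|^2\qquad(x,y\in\mathcal M).\tag{1}$$
Such a map nearly preserves the Euclidean and geodesic distances on which classification and manifold learning depend.

The cost of the scheme is the number $m$ of measurements. Suppose that $\mathcal M$ has volume $V$ and condition number $1/\tau$, and put $n=V/(\omega_K\tau^K)$, where $\omega_K$ is the volume of the unit ball of $\mathbb R^K$. By the theorem of Baraniuk and Wakin [2] and its refinements [3, 4, 5], random projections achieve (1) with $m=O(\epsilon^{-2}(K+\log n))$. A basic question is how much could be saved by an encoder that knows the manifold and may process the data in any way.

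We answer this question. Write $\log_+=\max\{0,\log\}$ and
$$m_*=\frac{K+\log_+(\epsilon^2n)}{\epsilon^2}\,\min\{1,\epsilon^2n\}^{8/(K+8)}.\tag{2}$$
Our main result, Theorem 4.1, gives universal constants $c,C$ such that, for $n\ge C^K$ and $\epsilon\le c$, the optimal worst-case dimension lies between $cm_*$ and $C\Lambda m_*$. The factor $\Lambda$ is at most $2$ unless $\epsilon$ is smaller than both $n^{-1/2}$ and $\exp(-n^{2/(7K)})$. It is always at most polylogarithmic in $1/\epsilon$. We also locate the point at which nonlinearity begins to pay: up to logarithms, it is $m=n^2$.

The closest earlier work is that of Iwen, Schmidt and Tavakoli [6], who asked how random matrices compare with the best nonlinear maps on manifolds. Their lower bound captures the logarithmic dependence on $n$, up to a factor $(\tau/\operatorname{diam}\mathcal M)^2$, but it stays bounded as $\epsilon\to0$. For sets of $n$ points, Larsen and Nelson [7] and Alon and Klartag [8] proved a lower bound of order $\min\{n,\epsilon^{-2}\log(2+\epsilon^2n)\}$, and Jain [9] recently attained it with a linear map. We use their counting argument and a variant of Jain's matrix walk, which builds on Lovett and Meka [10]. Linear embeddings adapted to the data were studied in [11, 12], and the idea of keeping a principal subspace while sketching the remainder appears in [12]. Verma [13] constructed nonlinear embeddings that preserve geodesic distances only, which is a weaker requirement than (1). Our nonlinear correction is in the spirit of Nash's normal perturbations [14], and our selection of constraints resembles the wavelet compression of operators [15].

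Section 2 sets up the problem and collects geometric estimates. Section 3 constructs the embeddings. Section 4 proves the lower bounds and the main theorem, and Section 5 discusses the consequences.

## 2 Manifold embeddings

All manifolds are smooth, compact and connected, and have no boundary. We write $T_x$ for the tangent space at $x$, viewed as a linear subspace, and $\Pi_x$ for the orthogonal projection onto it. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants that may change from line to line. In particular, they never depend on $K$.

**Definition 2.1.** The *reach* of $\mathcal M$ is the largest $\tau$ such that
$$\|(I-\Pi_x)(y-x)\|\le\|y-x\|^2/(2\tau)\qquad(x,y\in\mathcal M).\tag{3}$$
For $n\ge1$, let $\mathfrak M(K,n)$ be the class of $K$-dimensional submanifolds of Euclidean spaces, of any ambient dimension, with $\operatorname{vol}(\mathcal M)\le n\,\omega_K\tau^K$.

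By Federer's theorem [16, Theorem 4.18] this is the usual reach, so $1/\tau$ is the condition number of [1, 17].

**Definition 2.2.** A map satisfying (1) has *distortion* at most $\epsilon$. Let $m(K,n,\epsilon)$ be the least $m$ such that every member of $\mathfrak M(K,n)$ admits such a map into $\mathbb R^m$.

These notions are invariant under scaling. Until Section 4 we therefore fix $\mathcal M\in\mathfrak M(K,n)$ with $\tau=1$. The largest angle $\vartheta$ between $T_x$ and $T_p$ satisfies $\sin(\vartheta/2)\le\|x-p\|/2$ by [18], so $\|\Pi_x-\Pi_p\|\le\|x-p\|$. Together with (3), this gives
$$\|(I-\Pi_p)(x-y)\|\le\|x-y\|\big(\|x-p\|+\tfrac12\|x-y\|\big)\qquad(p,x,y\in\mathcal M).\tag{4}$$

A *$\delta$-net* is a maximal $\delta$-separated subset of $\mathcal M$. We write $\operatorname{cov}(S,\rho)$ for the least number of balls of radius $\rho$ that cover a set $S$.

**Lemma 2.1.** *Let $X$ be a $\delta$-net with $\delta\le1/10$. Then $|X|\le n(C/\delta)^K$. If $x\in\mathcal M$ and $\delta\le r\le1/5$, at most $(Cr/\delta)^K$ points of $X$ lie within distance $r$ of $x$.*

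*Proof.* For $r\le1/4$, the volume of $\mathcal M\cap B(x,r)$ lies between $\omega_K(r/2)^K$ and $\omega_K(2r)^K$. The lower bound follows from [17, Lemma 5.3]. The upper bound holds because, by (4), $\Pi_x$ shrinks distances on this set by a factor of at most $2$. Now compare volumes, using the disjoint open balls of radius $\delta/2$ about the net points. ∎

**Lemma 2.2.** *The set $U$ of unit secants $(x-y)/\|x-y\|$ of $\mathcal M$ satisfies $\operatorname{cov}(U,\rho)\le n^2(C/\rho)^{4K}$ for $0<\rho\le1$.*

*Proof.* Take a $(\rho^2/16)$-net $X$. If $\|x-y\|\ge\rho/4$, moving $x$ and $y$ to nearest net points changes the unit secant by at most $\rho$. Otherwise (4) puts the secant within $\rho/2$ of the unit ball of some $T_p$ with $p\in X$. Thus $\operatorname{cov}(U,\rho)\le|X|^2+|X|(5/\rho)^K$. ∎

The next construction is standard in Lipschitz extension theory [19].

**Lemma 2.3.** *For a $t$-net $X$ with $t\le1/10$, there are functions $\varphi_p\ge0$ on $\mathcal M$, indexed by $p\in X$, that sum to $1$, vanish outside $B(p,2t)$, and satisfy*
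$$\sum_p|\varphi_p(x)-\varphi_p(y)|\le CK\|x-y\|/t.$$

*Proof.* Let $u_p(x)=\max\{0,2-\|x-p\|/t\}$. The vector $u(x)$ has at most $C^K$ nonzero entries, and one of them is at least $1$. Hence $u$ and $v=u/\|u\|_{\ell_K}$ are $(C/t)$-Lipschitz maps into $\ell_K$. Put $\varphi_p=v_p^K$. By Hölder's inequality, the displayed sum is at most $2K\|v(x)-v(y)\|_{\ell_K}$. ∎

**Lemma 2.4.** *For $0<h\le1/10$ there is a subspace $E$ of dimension at most $n(C/h)^K$ such that the projection $Q$ onto $E^\perp$ satisfies*
$$\|Qx\|\le h^2/2,\qquad\|Q\Pi_x\|\le h,\qquad\|Q(x-y)\|\le2h\|x-y\|\qquad(x,y\in\mathcal M).$$

*Proof.* Let $E$ be spanned by the points of an $h$-net and their tangent spaces. If $p$ is a net point nearest to $x$, then $Qx=Q(I-\Pi_p)(x-p)$ and $Q\Pi_x=Q(\Pi_x-\Pi_p)$. This gives the first two bounds. The third follows from the first if $\|x-y\|\ge h$, and from (4) otherwise. ∎

## 3 Manifold embeddings with few measurements

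For a linear map $\Phi$, define its *error form* by
$$q(a,b)=\langle\Phi a,\Phi b\rangle-\langle a,b\rangle,\qquad q(a)=q(a,a).$$
We first show that, with $O(m)$ rows, the error form can be made to vanish on about $m^2$ prescribed pairs and to be small on many more. We then choose those pairs according to the geometry of $\mathcal M$.

### 3.1 Linear maps

The following lemma is Jain's argument [9], modified to allow exact constraints and unequal tolerances.

**Lemma 3.1.** *Given finitely many unit vectors $u_1,u_2,\ldots\in\mathbb R^N$ and an integer $m\ge1$, there is a linear map $A:\mathbb R^N\to\mathbb R^m$ with $\|A\|^2\le2^N$ such that $\|Au_i\|=1$ for $i\le m^2/32$, and for all $i$,*
$$\big|\|Au_i\|^2-1\big|\le(1+\gamma_i)^C-1,\qquad\gamma_i=\sqrt{\log(2+i/m^2)/m}.$$

*Proof.* First let $w_1,w_2,\ldots$ be finitely many vectors in the unit ball of $\mathbb R^d$, and put $b_i=(800\log(2+i/d^2)/d)^{1/2}$. We claim that there is a symmetric matrix $Z$ with the following properties:

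- $\|Z\|\le1$, and at least $d/8$ eigenvalues of $Z$ equal $-1$;
- $w_i^TZw_i=0$ for $i\le d^2/32$, and $|w_i^TZw_i|\le b_i$ for all $i$.

Start at $Z=0$, with the indices $i\le d^2/32$ declared *frozen*. Any other index freezes when $|w_i^TZw_i|$ reaches $b_i$. Let $Z$ perform standard Brownian motion, for the Frobenius norm, with increments in the space of symmetric matrices $H$ that annihilate the current $\pm1$ eigenspaces and satisfy $w_i^THw_i=0$ for all frozen $i$. This space changes finitely many times, and $\|Z\|\le1$ throughout. Stop at time $40/d$, or as soon as $d/4$ eigenvalues equal $\pm1$, or as soon as $d^2/32$ additional indices have frozen.

Until the walk stops, the space of increments has dimension at least $\frac12(3d/4)^2-d^2/16>d^2/5$. Since $\|Z\|_F^2\le d$, the Itô isometry shows that the walk reaches time $40/d$ with probability at most $1/8$.

Each $w_i^TZw_i$ is a continuous martingale with quadratic variation at most $40/d$. It therefore reaches $\pm b_i$ with probability at most $2(2+i/d^2)^{-10}$. These probabilities sum to less than $d^2/256$, so the third stopping rule applies with probability at most $1/8$. With positive probability, then, the walk ends with at least $d/4$ eigenvalues equal to $\pm1$. Changing the sign of $Z$ if necessary proves the claim.

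Now start with $A=I$ and $d=N$. While $d>m$, apply the claim to $w_i=Au_i/\|Au_i\|$, taking $w_i=0$ if $Au_i=0$, and replace $A$ by $(I+Z)^{1/2}A$. The new map takes values in a space of dimension at most $7d/8$. There are at most $N$ steps, and each at most doubles $\|A\|^2$.

The $k$th step from the end multiplies $\|Au_i\|^2$ by a factor $1+\theta_k$, where
$$|\theta_k|\le\min\{1,\,C\gamma_i(7/8)^{k/2}\},$$
and $\theta_k=0$ if $i\le m^2/32$. The lemma follows because $\sum_k|\theta_k|\le C\log(1+\gamma_i)$. ∎

We pass to infinite sets by chaining. The distance between two pairs of vectors is the larger of the two componentwise distances.

**Proposition 3.1.** *Let $E\subset\mathbb R^N$ be a subspace of dimension at most $m$, and let $Q$ be the projection onto $E^\perp$. Let $\mathcal P_0$ be a set of at most $m^2/64$ pairs of vectors. For $k=1,2$, let $\mathcal P_k$ be a set of pairs of vectors in the unit ball with*
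$$\operatorname{cov}(\mathcal P_k,\rho)\le m^2(2/\rho)^{L_k}\quad(0<\rho\le1),\qquad1\le L_k\le m.$$
*Then there is a linear map $\Phi:\mathbb R^N\to\mathbb R^{2m}$ whose error form satisfies*
$$q(a,b)=q(Qa,Qb),\qquad q=0\text{ on }\mathcal P_0,\qquad|q|\le C\sqrt{L_k/m}\text{ on }\mathcal P_k\quad(k=1,2).$$

*Proof.* We take $\Phi x=((I-Q)x,AQx)\in E\oplus\mathbb R^m$, which gives the first property. Since $Q$ is a contraction, we may replace all given vectors by their images under $Q$.

For nonzero $a,b$ with normalizations $\hat a,\hat b$, polarization gives $|q(a,b)|\le\|a\|\|b\|\max_u|q(u)|$, where $u$ runs over the normalizations of the nonzero vectors among $\hat a\pm\hat b$. Call these the *test vectors* of $(a,b)$.

For each level $j\ge0$, choose a $2^{-j}$-dense subset of $\mathcal P_k$ with at most $m^22^{(j+2)L_k}$ members. Give each member $(a,b)$ a parent $(a',b')$ at level $j-1$ within distance $2^{1-j}$. At level $0$ the parent is $(0,0)$. Then
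$$q(a,b)-q(a',b')=q(a-a',b)+q(a',b-b').\tag{5}$$
For each $k$, list the test vectors of the pairs on the right of (5) in order of level. Interleave the two lists, and put the test vectors of $\mathcal P_0$ in front. A vector from level $j$ of $\mathcal P_k$ then has index at most $17m^22^{(j+2)L_k}$.

Apply Lemma 3.1 to longer and longer initial segments of the list, and let $A$ be a subsequential limit of the resulting maps. Then $q=0$ on $\mathcal P_0$. Since $L_k\le m$, the difference (5) is at most $C2^{-j}(j+1)^C\sqrt{L_k/m}$ in absolute value. Summing over ancestors proves the required bound on a dense subset of $\mathcal P_k$, and hence on all of it. ∎

**Theorem 3.1.** *For $0<\epsilon<1$, the manifold $\mathcal M$ has a linear embedding of distortion at most $\epsilon$ in dimension at most $C\epsilon^{-2}(K+\log_+(\epsilon^2n))$.*

*Proof.* If $m\ge\epsilon^{-2}$, Lemma 2.2 gives $\operatorname{cov}(U,\rho)\le m^2(2/\rho)^L$ with $L=C(K+\log_+(\epsilon^2n))$. Apply Proposition 3.1 to $\{(u,u):u\in U\}$ with $m=\lceil CL/\epsilon^2\rceil$. ∎

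### 3.2 Nonlinear maps

When $m$ is much larger than $n$, we can afford to keep the subspace of Lemma 2.4 exactly, with $h\approx(n/m)^{1/K}$. The remainder has size $h^2$. Sketching it causes an error, on distant pairs of points, of order
$$g(m)=\sqrt{K/m}\,(n/m)^{4/K}.$$

The difficulty is to obtain the same *relative* error on nearby pairs. We use the $m^2$ exact constraints to control an approximation of $\mathcal M$ at the much finer scale $t\approx(n/m^2)^{1/K}$. One large error term then remains, the interaction between tangent directions and detail below scale $t$. We cancel it by displacing each point slightly, in a nearly tangential direction, before applying the linear map.

**Theorem 3.2.** *There is a universal constant $C_0$ such that, if $m\ge C_0^Kn$, then $\mathcal M$ admits a map $F$ into $\mathbb R^{2m}$ of distortion at most*
$$Cg(m)\big(1+n^{-2/K}\log^7m\big).\tag{6}$$
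*It also admits a linear map into $\mathbb R^{2m}$ of distortion at most*
$$Cg(m)\big(1+(m/n^2)^{1/K}\log^7m\big).\tag{7}$$

*Proof.* Put
$$h=C_1(n/m)^{1/K},\qquad t=C_1\big(nm^{-2}\log^2m\big)^{1/K}.$$
We choose $C_1$ large and then $C_0$ large. We may thus assume that $t\le h\le10^{-3}$, $K\le\log m$ and $t^{-K}\le m^2$. The subspace $E$ of Lemma 2.4 has dimension at most $m$.

For $p,x\in\mathcal M$, set
$$W_p=\operatorname{span}(p,T_p),\qquad w_p(x)=(I-\Pi_p)(x-p).$$
Then $x-w_p(x)\in W_p$ and $\|w_p(x)\|\le\|x-p\|^2/2$.

*Step 1: exact constraints.* For each $j\ge0$ with $2^jt\le1/10$, choose a $2^jt$-net $X_j$. There are at most $C\log m$ such scales. Call $p\in X_i$ and $p'\in X_j$ *linked* if
$$\|p-p'\|\le\min\{1/5,\;5\cdot2^{i+j}t\}.$$
By Lemma 2.1, $|X_i|\le n(C/(2^it))^K$, and each point of $X_i$ is linked to at most $(C2^i)^K$ points of $X_j$. So each choice of $(i,j)$ contributes at most $n(C/t)^K$ linked pairs.

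Fix a basis of each $W_p$. Let $\mathcal P_0$ consist of all pairs formed by a basis vector of $W_p$ and a basis vector of $W_{p'}$, for linked $p,p'$. For large $C_1$,
$$|\mathcal P_0|\le(K+1)^2\,n(C/t)^K\log^2m\le m^2/64.$$

*Step 2: approximate constraints.* Let
$$\mathcal P_1=\{(Qx/h^2,Qy/h^2):x,y\in\mathcal M\}.$$
The map $x\mapsto Qx/h^2$ is $(2/h)$-Lipschitz on $\mathcal M$ and takes values in the unit ball. Hence $\operatorname{cov}(\mathcal P_1,\rho)\le n^2(C/(h\rho))^{2K}$, and we may take $L_1=CK$.

Next let $\mathcal A$ consist of the vectors
$$w_p(x),\qquad(I-\Pi_p)u,\qquad Qv,$$
where $p\in\bigcup_jX_j$, $x\in\mathcal M$, $u\in U$, and $v$ lies in the unit ball of $T_p$. Let $\mathcal P_2$ consist of all pairs of vectors of the form $a/\max\{\|a\|,t^2\}$ with $a\in\mathcal A$. This normalization is $t^{-2}$-Lipschitz. Lemmas 2.1 and 2.2 therefore give $\operatorname{cov}(\mathcal P_2,\rho)\le m^C\rho^{-8K}$, and we may take $L_2=C\log m$. Both $L_1$ and $L_2$ are at most $m$ when $C_0$ is large.

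Let $\Phi$ be given by Proposition 3.1. For $b$ in the span of $\mathcal A$, define
$$|b|_*=\inf\Big\{\sum_l|\lambda_l|\max\{\|a_l\|,t^2\}:\ b=\sum_l\lambda_la_l,\ a_l\in\mathcal A\Big\},$$
where the sums are finite. This is a norm with $|b|_*\ge\|b\|$. By bilinearity,
$$|q(b,b')|\le\eta\,|b|_*|b'|_*,\qquad\eta=C\sqrt{(\log m)/m}.\tag{8}$$
Also, $q$ vanishes on $W_p\times W_{p'}$ for all linked $p,p'$.

*Step 3: the map.* Let $\Delta=\Phi^T\Phi-I$, and let $(\varphi_p)_{p\in X_0}$ be given by Lemma 2.3. The symmetric operator $G_p=\Pi_p(I-Q)|_{T_p}$ on $T_p$ has all its eigenvalues at least $1-h^2$. Therefore $R_p=(I-Q)G_p^{-1}$ maps $T_p$ into $E$, has norm at most $2$, and satisfies $\Pi_pR_p=I$ on $T_p$. Define
$$\zeta(x)=\sum_{p\in X_0}\varphi_p(x)\,R_p\Pi_p\Delta w_p(x),\qquad F(x)=\Phi\big(x-\zeta(x)\big).$$

Fix distinct $x,y\in\mathcal M$, and write
$$s=x-y,\qquad r=\|s\|,\qquad z=\zeta(x)-\zeta(y),\qquad e_p=\varphi_p(x)w_p(x)-\varphi_p(y)w_p(y).$$
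Since $z\in E$, we have $q(s-z)=q(s)$. Thus
$$\|F(x)-F(y)\|^2-r^2=q(s)-2\langle s,z\rangle+\|z\|^2.\tag{9}$$

Only points $p\in X_0$ within $2t$ of $x$ or $y$ can have $e_p\ne0$. For these points we claim that
$$|(I-\Pi_p)s|_*\le Cr\max\{r,t\},\qquad\sum_p|e_p|_*\le CKt\min\{r,t\}.\tag{10}$$
The first bound follows from (4). The second is immediate when $r\ge t$, because $|w_p(x)|_*\le2t^2$ wherever $\varphi_p(x)>0$. When $r<t$, it follows from the first bound, Lemma 2.3 and the identity
$$e_p=(\varphi_p(x)-\varphi_p(y))\,w_p(x)+\varphi_p(y)(I-\Pi_p)s.$$

For a unit vector $v\in T_p$, we have $\langle v,\Delta e_p\rangle=q(Qv,e_p)$ and $|Qv|_*\le h$. Since $z=\sum_pR_p\Pi_p\Delta e_p$, it follows that
$$\|\Pi_p\Delta e_p\|\le\eta h|e_p|_*,\qquad\|z\|\le C\eta Kht\min\{r,t\}.\tag{11}$$
In particular, $\|z\|^2\le C\eta K^2t^2r^2$. We will show that
$$|q(s)-2\langle s,z\rangle|\le C\big(\sqrt{K/m}\,h^4+\eta t^2\log^2m\big)r^2.\tag{12}$$

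*Step 4: distant pairs.* Suppose that $r>1/100$. The bound on $\mathcal P_1$ gives $|q(s)|=|q(Qx-Qy)|\le C\sqrt{K/m}\,h^4$. By (11), $|\langle s,z\rangle|\le C\eta Kt^2r$. These two estimates give (12).

*Step 5: nearby pairs.* Suppose that $r\le1/100$. Put $e=\sum_pe_p$ and $s_0=s-e$. Then
$$q(s)-2\langle s,z\rangle=q(s_0)-q(e)+2\sum_p\big[q(s,e_p)-\langle s,R_p\Pi_p\Delta e_p\rangle\big].\tag{13}$$
By (8) and (10), $|q(e)|\le C\eta K^2t^2r^2$.

In the $p$th bracket, split $s$ into $\Pi_ps$ and $(I-\Pi_p)s$. The tangential part cancels exactly, because
$$\langle\Pi_ps,R_p\Pi_p\Delta e_p\rangle=\langle s,\Pi_p\Delta e_p\rangle=q(\Pi_ps,e_p).$$
By (8), (10) and (11), the normal part contributes at most $C\eta r\max\{r,t\}|e_p|_*$ in absolute value. So the whole sum in (13) is bounded by $C\eta Kt^2r^2$.

It remains to bound $q(s_0)$. Let $k\ge0$ be the least integer with $2^kt\ge r$, and note that $2^kt\le1/50$. For $0\le j\le k$, let $Y_j$ be the sum of the spaces $W_p$ over all $p\in X_j$ within $2^{j+1}t$ of $x$ or $y$. Any two of the net points involved, at any of these scales, are at most $5\cdot2^kt\le1/10$ apart. The exact constraints therefore give
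$$q(Y_i,Y_j)=0\qquad\text{whenever }i+j\ge k.\tag{14}$$

We have $s_0\in Y_0$, since
$$s_0=\sum_p\varphi_p(x)\big(x-w_p(x)\big)-\sum_p\varphi_p(y)\big(y-w_p(y)\big).$$
For $1\le j\le k$, let $p,p'\in X_j$ be nearest to $x,y$ respectively, and set $s_j=s-w_p(x)+w_{p'}(y)$, which lies in $Y_j$. For all $0\le j\le k$ we have $|s-s_j|_*\le C4^jt^2$. Thus $d_j=s_j-s_{j+1}$ satisfies
$$d_j\in Y_j+Y_{j+1},\qquad|d_j|_*\le C4^jt^2,\qquad s_0=s_k+\sum_{j<k}d_j.$$
Expand $q(s_0)$ using the last identity. By (14), every term involving $s_k$ vanishes, and so does $q(d_i,d_j)$ when $i+j\ge k$. If $k=0$, this gives $q(s_0)=0$. Otherwise $2^kt<2r$, and
$$|q(s_0)|\le C\eta t^4\sum_{i+j<k}4^{i+j}\le C\eta k4^kt^4\le C\eta t^2r^2\log m.$$
This completes the proof of (12).

*Step 6: conclusion.* We have $\sqrt{K/m}\,h^4\le Cg(m)$ and
$$\eta t^2\log^2m\le Cm^{-1/2}(n/m^2)^{2/K}\log^7m\le Cg(m)\,n^{-2/K}\log^7m.$$
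So (9), (11) and (12) prove (6). By (11) and (12), the distortion of the linear map $\Phi$ obeys the same bound with the extra term
$$C\eta Kht\le Cg(m)(m/n^2)^{1/K}\log^7m.$$
This proves (7). ∎

## 4 Limits of dimensionality reduction

For the lower bounds we hide arbitrary vectors in small bumps on a fixed manifold. A bound on curvature allows a bump of width $h$ to have height of order $h^2$.

### 4.1 A family of manifolds

**Lemma 4.1.** *There are universal constants $C,c_1>0$ such that, for $n\ge C^K$, some $K$-dimensional manifold $\mathcal B\subset\mathbb R^{N_0}$ has the following properties.*

1. *If $f:\mathbb R^{N_0}\to\mathbb R^d$ is smooth and its first and second derivatives have norm at most $1$, then the graph $\mathcal M_f=\{(x,f(x)):x\in\mathcal B\}$ belongs to $\mathfrak M(K,n)$ and has diameter at most $4$.*
2. *For $0<h\le1/100$, there is a $4h$-separated set of points of $\mathcal B$, called sites, that is grouped into at least $n(c_1/h)^K$ pairs. Each site $z$ has a unit vector $v_z$ with $z\pm hv_z\in\mathcal B$, and paired sites have the same vector.*
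3. *For $0<t\le h$, within distance $h/4$ of each site $z$ there are at least $(c_1h/t)^K$ points of $\mathcal B$ that are $4t$-separated and at which $v_z$ is tangent.*

*Proof.* Let $\ell\ge10$. Parameterize the closed polygon through the standard basis of $\mathbb R^\ell$ by $i+u\mapsto(1-u)\mathbf e_i+u\mathbf e_{i+1}$, with $0\le u\le1$ and indices modulo $\ell$. Convolve it with a smooth even probability density supported in $[-1/8,1/8]$. The resulting curve $\gamma$ agrees with the polygon on each interval $[i+1/8,i+7/8]$, and it satisfies $\|\gamma'\|\le\sqrt2$ and $\|\gamma''\|\le C$.

On a parameter interval of length $3$, a linear functional of bounded norm recovers the parameter up to a shift: it assigns consecutive integers to the basis vectors involved. Thus $\|\gamma(u)-\gamma(u')\|\ge c|u-u'|$ on such an interval. Points at greater parameter distance have disjoint supports and are at least $c$ apart. By Taylor's theorem and (3), $\gamma$ has reach at least $c$.

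Let $\mathcal B=\gamma\times S^{K-1}$, or $\mathcal B=\gamma$ if $K=1$. By (3), its reach is at least $c$. Its diameter is at most $\sqrt6$, and its volume is at most $\sqrt2\,\ell K\omega_K$.

For $x,y\in\mathcal B$ and $v=\Pi_x(y-x)$, the chord $(y-x,f(y)-f(x))$ differs from the tangent vector $(v,Df(x)v)$ by at most $C\|y-x\|^2$. So $\mathcal M_f$ also has reach at least $c$. The graph map is $\sqrt2$-Lipschitz. Hence $\mathcal M_f$ has diameter at most $4$ and belongs to $\mathfrak M(K,C_2^K\ell)$ for a universal $C_2$. Taking $\ell=\lfloor n/C_2^K\rfloor$ proves the first property.

The middle half of each edge contains at least $1/(16h)$ pairs of points, all $4h$-separated. Middle halves of different edges are at least $1/4$ apart. The sphere contains at least $(4h)^{-(K-1)}$ points that are $4h$-separated, as one sees by lifting a maximal separated set from the unit ball of $\mathbb R^{K-1}$. Take the products of these points as sites, and let $v_z$ be the direction of the edge. This proves the second property. The same packing argument, applied to a segment and a spherical cap of radius $h/8$, proves the third. ∎

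Fix a smooth function $\chi(x)=\chi_0(\|x\|^2)$ that equals $1$ for $\|x\|\le1/2$ and vanishes for $\|x\|\ge1$. Its first two derivatives are bounded independently of the ambient dimension. Below, $\kappa>0$ is a small universal constant, chosen so that the functions $f$ meet the hypothesis of Lemma 4.1.

### 4.2 Arbitrary maps

We need the lower bound of [7, 8] in a form that allows additive errors. We include the counting argument.

**Lemma 4.2.** *Let $0<\alpha\le1/10$ and $\alpha^2\nu\ge8$. Suppose that for all vectors $a_1,\ldots,a_\nu$ in a Euclidean unit ball there are $b_1,\ldots,b_\nu\in\mathbb R^m$ with $|\langle b_i,b_j\rangle-\langle a_i,a_j\rangle|\le\alpha$ for all $i,j$. Then $m\ge c\alpha^{-2}\log(\alpha^2\nu)$.*

*Proof.* Put
$$k=\lfloor1/(100\alpha^2)\rfloor,\qquad\nu'=\lfloor\nu/2\rfloor,\qquad B=\lfloor\sqrt{\nu'/k}\rfloor,\qquad d=kB.$$
Then $B\ge\max\{16,\sqrt{\alpha^2\nu}\}$ and $d\le\nu'$. It suffices to prove $m\ge ck\log B$, so we may assume $m\le d$.

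A greedy choice gives at least $B^k/(2^kB^{k/2})\ge B^{k/4}$ words of length $k$ over $B$ letters with mutual Hamming distances at least $k/2$. Regard them as $k$-element subsets of $\{1,\ldots,d\}$. Any two of these sets have a symmetric difference of size at least $k$.

Choose any sequence $S_1,\ldots,S_{\nu'}$ of these sets. Apply the hypothesis to the $d$ standard basis vectors together with the vectors $\mathbf 1_{S_j}/\sqrt k$. Let $z_j\in\mathbb R^d$ list the inner products of the image of $\mathbf 1_{S_j}/\sqrt k$ with the images of the basis vectors, multiplied by $\sqrt k$. The $z_j$ lie in a common $m$-dimensional subspace, and $\|z_j-\mathbf 1_{S_j}\|_\infty\le1/10$.

A volume argument for $d\times m$ matrices with orthonormal columns gives a fixed family of at most $(C\sqrt B)^{md}$ orthogonal projections of rank $m$ that approximates every such projection within $1/(100\sqrt B)$. Since $\|z_j\|\le2\sqrt d$, some member $P$ satisfies $\|z_j-Pz_j\|\le\sqrt k/50$ for all $j$. So the vectors $Pz_j$ lie in the symmetric convex body
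$$\mathcal K_P=\operatorname{range}(P)\cap\big([-2,2]^d+\{y:\|y\|\le\sqrt k/50\}\big).$$
For each $P$, fix a covering of $\mathcal K_P$ by at most $41^m$ translates of $\mathcal K_P/20$.

The projection $P$ and a translate containing $Pz_j$ determine $S_j$. Indeed, if $S$ and $S'$ are both consistent with these data, then $\mathbf 1_S-\mathbf 1_{S'}$ is within Euclidean distance $\sqrt k/20$ of $[-0.4,0.4]^d$. Its support then has fewer than $k$ elements, so $S=S'$. Counting sequences gives
$$B^{k\nu'/4}\le(C\sqrt B)^{md}\,41^{m\nu'}.$$
Since $d\log(C\sqrt B)\le CkB^2\le C\nu'$, we obtain $k\log B\le Cm$. ∎

We can now prove the main result.

**Theorem 4.1.** *There are universal constants $c,C>0$ such that, for all $K\ge1$, $n\ge C^K$ and $0<\epsilon\le c$,*
$$c\,m_*\le m(K,n,\epsilon)\le C\Lambda\,m_*.$$
*Here $m_*$ is given by (2), and*
$$\Lambda=\begin{cases}1&\text{if }\epsilon^2n\ge1,\\ 1+n^{-4/K}\log^{14}(1/\epsilon)&\text{if }\epsilon^2n<1.\end{cases}$$

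*Proof.* For the lower bound, let $m=m(K,n,\epsilon)$ and put
$$h=h_0\min\{1,\epsilon^2n\}^{1/(K+8)},\qquad h_0=\min\{1/100,\,c_1/8\}.$$
Lemma 4.1 provides $\nu\ge n(c_1/h)^K$ sites. Given arbitrary vectors $a_z$ of norm at most $1$, one for each site, define
$$f(x)=\kappa h^2\sum_z\chi\Big(\frac{x-z}h\Big)a_z,\qquad\Gamma(x)=(x,f(x)).$$
The summands have disjoint supports, so $\mathcal M_f\in\mathfrak M(K,n)$. Moreover,
$$\Gamma(z)-\tfrac12\Gamma(z+hv_z)-\tfrac12\Gamma(z-hv_z)=(0,\kappa h^2a_z).$$

Let $F:\mathcal M_f\to\mathbb R^m$ satisfy (1), and define $\kappa h^2b_z$ to be the same second difference of $F\circ\Gamma$. The inner product of two chords is a combination of four squared distances with coefficients $\pm1/2$. Since $F$ changes each squared distance by at most $16\epsilon$, we have
$$|\langle b_z,b_{z'}\rangle-\langle a_z,a_{z'}\rangle|\le\alpha:=32\epsilon/(\kappa^2h^4).$$
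Because $n\ge1$, we have $\alpha\le C\epsilon^{K/(K+8)}\le C\epsilon^{1/9}\le1/10$. Also,
$$\alpha^2\nu\ge\epsilon^2n\,c_1^Kh^{-K-8}\ge8^K\max\{1,\epsilon^2n\}.$$
Lemma 4.2 now gives
$$m\ge c\,\epsilon^{-2}h^8\big(K+\log_+(\epsilon^2n)\big)\ge cm_*.$$

For the upper bound, Theorem 3.1 suffices when $\epsilon^2n\ge C_0^{-9K}$, because the last factor in (2) is then at least $C_0^{-72}$. Suppose instead that $\epsilon^2n<C_0^{-9K}$. Direct calculation gives
$$m_*/n=K(\epsilon^2n)^{-K/(K+8)}\ge C_0^K,\qquad g(m_*)=K^{-4/K}\epsilon\le\epsilon,\qquad K\le2\log(1/\epsilon).$$
Let $m=\lceil C_3\Lambda m_*\rceil$, where $C_3$ is a large constant. If $m\ge K\epsilon^{-2}$, Theorem 3.1 again suffices. Otherwise $\log m\le C\log(1/\epsilon)$, and the distortion (6) is at most
$$Cg(m)\sqrt\Lambda\le C\epsilon(C_3\Lambda)^{-1/2}\sqrt\Lambda\le\epsilon.\qquad∎$$

For example, if $\epsilon\ge n^{-1/4}$, then $m_*$ has order $\epsilon^{-2}(K+\log n)$. In this range no encoder improves on random projections by more than a constant factor in the worst case. At the other extreme, for fixed $K$ and $n$, the optimal dimension is $\epsilon^{-2K/(K+8)+o(1)}$ as $\epsilon\to0$. The exponent is $2/9$ for curves and $2/5$ for surfaces, compared with $2$ for random projections.

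### 4.3 Linear versus nonlinear maps

Finally, we show that the nonlinear step in Theorem 3.2 cannot be avoided. Let $D(m)$ be the supremum, over $\mathcal M\in\mathfrak M(K,n)$, of the least achievable distortion in $\mathbb R^m$. Define $D_{\rm lin}(m)$ in the same way using linear maps.

**Proposition 4.1.** *If $m\ge n\ge C^K$, then $D_{\rm lin}(m)\ge c\,m^{-1/2}(n^2/m^3)^{1/K}$.*

*Proof.* Put $d=2m$, $h=c(n/m)^{1/K}$ and $t=chm^{-1/K}$. For small $c$, Lemma 4.1 gives pairs of sites $z_{i,\sigma}$ with directions $v_i$, and $4t$-separated points $y_{i,\sigma,j,\sigma'}$ within $h/4$ of $z_{i,\sigma}$ at which $v_i$ is tangent. Here $1\le i,j\le d$ and $\sigma,\sigma'\in\{\pm1\}$. Let $f$ be the sum of all the functions
$$\kappa\sigma h\,\langle x-z,v_i\rangle\,\chi\Big(\frac{x-z}h\Big)\mathbf e_i\qquad(z=z_{i,\sigma})$$
and
$$\kappa\sigma't\,\langle x-y,v_i\rangle\,\chi\Big(\frac{x-y}t\Big)\mathbf e_j\qquad(y=y_{i,\sigma,j,\sigma'}).$$
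Within each of the two families the supports are disjoint, so $\mathcal M_f\in\mathfrak M(K,n)$. Above $y_{i,\sigma,j,\sigma'}$, this manifold has the tangent vector $(v_i,\ \kappa\sigma h\mathbf e_i+\kappa\sigma't\mathbf e_j)$.

Suppose that a linear map into $\mathbb R^m$ has distortion at most $\epsilon$ on $\mathcal M_f$. Tangent directions are limits of secant directions, so $|q|\le2\epsilon$ on each of these tangent vectors. Summing the four values with signs $\sigma\sigma'$ gives
$$\big|q\big((0,\mathbf e_i),(0,\mathbf e_j)\big)\big|\le\epsilon/(\kappa^2ht).$$
The $d\times d$ matrix of these values of $q$ has the eigenvalue $-1$ with multiplicity at least $d-m=m$. Its Frobenius norm is therefore at least $\sqrt m$. Hence $\epsilon\ge\kappa^2ht/(2\sqrt m)$. ∎

**Corollary 4.1.** *If $n\ge C^K$ and $m\ge C^Kn$, then $D_{\rm lin}(m)/D(m)$ is within a factor $C\log^8m$ of*
$$\max\{1,(m/n^2)^{1/K}\}.$$

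*Proof.* Take $\epsilon=c_2g(m)$ with $c_2$ small. Then $\epsilon^2n\le1$, so $g(m_*)\le\epsilon=c_2g(m)$, and hence $m_*\ge c_2^{-2/9}m$. Theorem 4.1 gives $D(m)\ge c_2g(m)$. Combine this with Proposition 4.1, with $D_{\rm lin}\ge D$, and with (6) and (7) applied to $\lfloor m/2\rfloor$, using $K\le\log m$. ∎

## 5 Discussion

The bounds describe three stages as the required accuracy increases. At first random projections are optimal. Later it pays to adapt a linear map to the manifold. Once the number of measurements passes $n^2$, up to logarithmic factors, linear maps lose a factor of about $(m/n^2)^{1/K}$ in distortion. The suggestion in [6] that random linear maps are nearly as good as arbitrary maps is thus correct at moderate accuracy and fails at high accuracy.

These conclusions apply to a joint manifold through its own reach and volume, with no further dependence on the number of sensors or their ambient dimensions. The lower bounds hold for every number of sensors, because the joint manifold of identical copies of $\mathcal M$ is a rescaled copy of $\mathcal M$. Every linear map can be computed by the additive fusion scheme of [1]. That architecture is therefore optimal in the first two stages, up to the stated factors.

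Some questions remain. We do not know whether the factor $\Lambda$ is needed, although it does not affect the exponent of $\epsilon$. The lower bound assumes $n\ge C^K$, which excludes manifolds whose volume is within a factor $C^K$ of that of a sphere of the same reach. Finally, our encoder is built from a known manifold, and we have not studied how to learn it from noisy samples.
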